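# A Nearly Tight Trade-off Between New and Resampled Gradients for Strongly Convex Risks with a Stable Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**

A method for minimizing an expected risk $F$ can spend each gradient evaluation on a new sample or on one that it has already seen. We determine, up to logarithmic factors, how many new samples $U$ are needed in the worst case when $S$ re-evaluations are allowed. We assume that the losses are convex and smooth, that $F$ is strongly convex, and that the gradient noise at the solution is sub-Gaussian. We also assume that, on a level set containing the starting point, the Hessian of $F$ is Lipschitz and varies by a bounded factor relative to its value at the solution. The dimension is unrestricted. The answer is

$$U\approx \frac{\sigma^2}{\epsilon}+\kappa+\frac{\sigma^2}{\Delta}\,\min\Big\{\sqrt{\kappa_F},\ \frac{\kappa}{S}\Big\},$$

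where $\Delta$ and $\epsilon\le\Delta/32$ bound the initial and final excess risk, $\sigma^2$ measures the noise in the inverse Hessian norm, and $\kappa$ and $\kappa_F$ are the condition numbers of the losses and of $F$. The lower bound holds for every randomized method and every adaptive rule for revisiting samples. The method that nearly attains it evaluates no sample more than twice.

## 1 Introduction

The stochastic gradient method [21] looks at each sample once. Dynamic sampling methods [4] reduce its noise by looking at more samples, and aggregated gradient methods [17, 7] do so by looking at the same samples again. The Evolving Gradient Resampling (EGR) method of Byrd, Nocedal, Oztoprak and Solntsev [5] does both: iteration $k$ adds $u_k$ new samples and re-evaluates $s_k$ old ones. Its authors sought the right balance between the two. They proved linear convergence for one schedule, but their experiments did not decide between resampling and methods that only add samples.

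In this paper we determine how many new samples a given number of re-evaluations can replace. We consider the problem

$$\min_{x\in\mathbb R^d}F(x)=\mathbb E[f(x;\xi)].\tag{1.1}$$

A *$(U,S)$-method* draws at most $U$ independent samples and evaluates the gradient of each at one point. It makes at most $S$ further evaluations on samples already drawn. It chooses the points and the samples to revisit adaptively, and it may use randomization and unlimited memory. It knows the starting point $x_0$ and the problem constants, and has no other access to the samples. An EGR schedule is such a method, with $U=\sum u_k$ and $S=\sum s_k$. A method *solves* (1.1) if its output satisfies $F(\hat x)-F^*\le\epsilon$ with probability at least $3/4$.

Our assumptions are stated in Section 3. They ask for convex smooth losses, a strongly convex risk, and sub-Gaussian noise of size $\sigma$ in the inverse Hessian norm. They also ask that $F(x_0)-F^*\le\Delta$ and that the Hessian be stable on the level set $\{F-F^*\le2\Delta\}$. For this class, in unrestricted dimension and for $\epsilon\le\Delta/32$, we prove that every $(U,S)$-method needs

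$$U\ \ge\ c\left(\frac{\sigma^2}{\epsilon}+\kappa+\frac{\sigma^2}{\Delta}\min\Big\{\sqrt{\kappa_F},\frac{\kappa}{S}\Big\}\right),\tag{1.2}$$

where $c>0$ is an absolute constant. We also give a method that attains (1.2) up to logarithmic factors in $U$ and $S$.

The first two terms are statistical and remain when the samples are fully known. The third is the cost of limited resampling. It dominates when the noise is large, the accuracy is moderate and $S\ll\kappa$. In that regime the first $\kappa/\sqrt{\kappa_F}$ re-evaluations bring essentially no gain. After that $U$ falls in inverse proportion to $S$, until $S$ is of order $\kappa$.

Section 2 presents the method and discusses related work, and Section 3 analyzes it. The lower bound is proved in Section 4. Section 5 combines the two results, and Section 6 discusses their limits.

**Notation and Definitions.** We write $x^*$ for the minimizer, $F^*=F(x^*)$ and $H=\nabla^2F(x^*)$. The Euclidean norm is $|\cdot|$, and $\|x\|_A^2=x^TAx$. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We set $\kappa/0=\infty$.

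## 2 A Method That Balances New and Resampled Gradients

The method has a parameter $J\in[1,\sqrt{\kappa_F}]$, and larger values of $J$ mean less resampling. Its outer iteration is a dynamic sampling method preconditioned by $H_0=\nabla^2F(x_0)$. The main task is to approximate $H_0^{-1}v$ for a given vector $v$, which we do by solving $\nabla F(x)-\nabla F(x_0)=v$ near $x_0$.

New samples give noisy residuals $g_j$ of this equation. We aggregate them with weights that grow with age:

$$y_k=\sum_{j<k}c_{k-j}\,g_j,\qquad \sum_{j\ge1}c_j\zeta^j=\frac{\zeta}{(1-\zeta)^{2-\theta}}.\tag{2.1}$$

Thus $c_1=1$ and $c_{j+1}=c_j(j+1-\theta)/j$. The choice $\theta=1$ corresponds to gradient descent, and $\theta=0$ to undamped momentum. We take $\theta$ of order $1/\log\kappa$. This gives nearly the accelerated rate and amplifies errors in the Hessian norm by only a polylogarithmic factor.

Resampling is used to turn $y_k$ into an iterate. Let $\lambda=\mu J^2$ and

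$$\Psi(x;y)=F(x)+\langle y-\nabla F(x_0),x\rangle+\tfrac\lambda2|x-x_0|^2 .\tag{2.2}$$

One sample, evaluated twice, gives an unbiased gradient of $\Psi$:

$$\nabla f(x;\xi)-\nabla f(x_0;\xi)+y+\lambda(x-x_0).\tag{2.3}$$

Its variance does not involve $\sigma$. The parameters in the following algorithms are set in Section 3.

**Algorithm 1** (approximation of $H_0^{-1}v$)

For $k=0,\dots,K-1$:

1. Average the gradients of $b$ new samples at $x_k$. Subtract the average gradient of $b$ other new samples at $x_0$, and subtract $v$. Call the result $g_k$.
2. Form $y_{k+1}$ by (2.1).
3. In the *resampling version*, let $x_{k+1}$ be the approximate minimizer of $\Psi(\cdot;y_{k+1})$ constructed in Lemma 2. In the *only-add version*, which requires $J=\sqrt{\kappa_F}$, set $x_{k+1}=x_0-y_{k+1}/\lambda$.

Return $x_K-x_0$.

**Algorithm 2** (outer iteration)

Set $z_0=x_0$. For $i=0,\dots,I-1$:

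1. Let $g$ be the average gradient of $b_i$ new samples at $z_i$.
2. With $\beta_i=2M^3\sqrt{\Delta_i}/r$, run Algorithm 1 on $v=g/\beta_i$. Let $d_i$ be $\beta_i$ times its output.
3. Set $z_{i+1}=z_i-M^{-2}d_i$.

Return $z_I$.

The closest earlier method is streaming SVRG, due to Frostig, Ge, Kakade and Sidford [10]. It evaluates $O(\kappa)$ samples twice in each stage, and under conditions on the Hessian it attains the rate of the empirical risk minimizer. The end $J=1$ of our trade-off is essentially their result. They point out that the method lies outside the usual one-evaluation oracle model. Averaging attains the same rate asymptotically without resampling [20], and Jiang and Pananjady [14] study optimality at finite sample sizes. Growing sample sets and sample recycling are studied in [6, 23]. If the noise is described only by a uniform Euclidean variance bound, the optimal statistical term is attained without resampling [11], so that description hides the trade-off. We know of no earlier lower bound for (1.1) that depends quantitatively on the number of re-evaluations.

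For finite sums, accelerated proximal point methods use about $J$ *exact* full gradients and $\kappa/J$ sample gradients [18]. Jin et al. [15] reduce the number of distinct samples in that scheme. Our full gradients are noisy, and standard acceleration accumulates errors [8]. The weights (2.1) avoid this. They are a discrete form of Bode's ideal loop transfer function from feedback design [2]. The use of (2.2) is a form of statistical preconditioning [12].

## 3 Convergence Analysis

**Assumptions**

**A.1.** Each $f(\cdot;\xi)$ is convex with an $L$-Lipschitz gradient. The risk $F$ is $\mu$-strongly convex with an $L_F$-Lipschitz gradient, where $L_F\le L$. We set $\kappa=L/\mu$ and $\kappa_F=L_F/\mu$.

**A.2.** We have $F(x_0)-F^*\le\Delta$. On $\mathcal X=\{x:F(x)-F^*\le2\Delta\}$ the risk is twice continuously differentiable. There is a constant $M\ge2$ such that, for all $x,x'\in\mathcal X$,

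$$M^{-1}H\preceq\nabla^2F(x)\preceq MH,\qquad \nabla^2F(x)-\nabla^2F(x')\preceq \frac{M\|x-x'\|_H}{\sqrt\Delta}\,H .$$

**A.3.** $\mathbb E\exp\big(\|\nabla f(x^*;\xi)\|_{H^{-1}}^2/\sigma^2\big)\le e$.

Assumption A.2 is affine invariant and concerns only $F$. If $F$ is self-concordant with constant $M_F$, it holds with $M$ depending only on $M_F^2\Delta$. Indeed, along a ray from $x^*$, each piece of length $1/M_F$ in the local metric changes the Hessian by a bounded factor and raises $F$ by at least a constant times $M_F^{-2}$.

In this section $C$ and $c$ denote positive constants that depend only on $M$, and $\Lambda$ denotes a factor of the form $C\log^C(\kappa\Delta/\epsilon)$. Their values may change from line to line. We assume $\epsilon\le\Delta/32$.

### 3.1 Some Definitions

For vectors, write $\|x\|=\|x\|_{H_0}$ and $\|g\|_*=\|g\|_{H_0^{-1}}$. On $\mathcal X$ we have $M^{-2}H_0\preceq\nabla^2F\preceq M^2H_0$, and hence

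$$2M^{-2}\,(F(x)-F^*)\le\|\nabla F(x)\|_*^2\le2M^6\,(F(x)-F^*).\tag{3.1}$$

By (3.1) and A.2 there is a radius $\rho=c\sqrt\Delta$ such that the ellipsoid $\mathcal E=\{\|x-x_0\|\le\rho\}$ lies in $\mathcal X$ and, on $\mathcal E$,

$$\tfrac12H_0\preceq\nabla^2F(x)\preceq2H_0,\qquad \|\nabla F(x)-\nabla F(x_0)-H_0(x-x_0)\|_*\le\|x-x_0\|^2/\rho.\tag{3.2}$$

Convexity and smoothness of the losses give the standard inequality

$$\mathbb E|\nabla f(x;\xi)-\nabla f(x';\xi)|^2\le2L\big[F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle\big].\tag{3.3}$$

We use two dimension-free deviation bounds in Euclidean space. Each holds with probability at least $1-\delta$.

* The mean of $b$ independent centered vectors with $\mathbb E\exp(|Z|^2/s^2)\le e$ has norm at most $Cs\sqrt{\log(2/\delta)/b}$ [16].
* A martingale starting at zero, with increments of norm at most $a$ and conditional second moments summing to at most $V$, has norm at most $C(\sqrt{V\log(2/\delta)}+a\log(2/\delta))$ [19].

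Let $\Delta_i=(1-M^{-4}/2)^i\Delta$, and let $I$ be the first index with $\Delta_I\le\epsilon$. Put

$$\delta=\frac1{8I},\qquad\gamma=\frac1{4M^4},\qquad\ell=\log(8\kappa),\qquad\theta=\frac1\ell,\qquad K=\lceil C_1\ell^2J\rceil,\qquad B=C_2\ell^3,$$

where $C_1$ and $C_2$ are chosen after Lemma 1. Finally, set

$$r=\frac{\gamma\rho}{5184B^3},\qquad R=3Br,\qquad\tau=\frac{\gamma r}{8B}.$$

Then $R^2/\rho=\tau/72$ and $\tau\le R\le\rho/2$. All three radii are at least $\sqrt\Delta/\Lambda$.

Let $P=H_0+\lambda I$ in the resampling version and $P=\lambda I$ in the only-add version. In both cases $A=H_0P^{-1}$ is symmetric with spectrum in $[1/(2J^2),1]$.

### 3.2 Complexity of Algorithm 2

The first lemma describes how the weights (2.1) respond to errors. Let $\mathcal C(\zeta)=\zeta(1-\zeta)^{\theta-2}$. For $h\in(0,1]$ define $t_j(h)$ and $q_k(h)$ by

$$\frac{h\,\mathcal C(\zeta)}{1+h\,\mathcal C(\zeta)}=\sum_{j\ge1}t_j(h)\zeta^j,\qquad \frac1{(1-\zeta)(1+h\,\mathcal C(\zeta))}=\sum_{k\ge0}q_k(h)\zeta^k .$$

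Note that $q_k=1-\sum_{j\le k}t_j$.

**Lemma 1.** *For $0<\theta\le1/2$, $0<h\le1$ and $j,k\ge1$,*

$$|t_j(h)|\le C\theta^{-2}\min\{1/j,\sqrt h\},\qquad |q_k(h)|\le C\theta^{-2}\,h^{-1/(2-\theta)}/k .$$

*Proof.* We first show that

$$|1+h\,\mathcal C(\zeta)|\ge\tfrac\theta2\max\{1,|h\,\mathcal C(\zeta)|\}\qquad\text{for }|\zeta|\le1,\ \zeta\ne1.\tag{3.4}$$

If $\operatorname{Re}\zeta\le0$, then $|\mathcal C(\zeta)|\le|\zeta|(1+|\zeta|^2)^{-3/4}\le0.6$, which gives (3.4). Otherwise we may assume $\operatorname{Im}\zeta\ge0$. Let $\phi_0<\pi/2$ and $\phi_1$ be the angles at $0$ and $1$ of the triangle with vertices $0,1,\zeta$. Since $|\zeta|\le1$, the angle at $\zeta$ is at least $\phi_1$, so $\phi_0+2\phi_1\le\pi$. Therefore

$$0\le\arg\mathcal C(\zeta)=(1-\tfrac\theta2)(\phi_0+2\phi_1)+\tfrac\theta2\phi_0\le\pi-\tfrac{\theta\pi}4 .$$

Now (3.4) follows from $\sin(\theta\pi/4)\ge\theta/2$.

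Put $\mathcal S=1/(1+h\mathcal C)$ and $\mathcal T=1-\mathcal S$, which are analytic in the disk by (3.4). On the unit circle let $\omega=|1-\zeta|$ and $\chi=|h\mathcal C|=h\omega^{\theta-2}$. We have $|\mathcal C'/\mathcal C|\le4/\omega$ and $\mathcal T'=\mathcal S\mathcal T\,\mathcal C'/\mathcal C$. Hence (3.4) gives

$$|\mathcal T|\le\frac2\theta\min\{1,\chi\},\qquad|\mathcal T'|\le\frac{C}{\theta^2\omega}\min\{\chi,\chi^{-1}\},\qquad\Big|\Big(\frac{\mathcal S}{1-\zeta}\Big)'\Big|\le\frac C{\theta^2\omega^2}\min\{1,\chi^{-1}\}.$$

The quantity $\omega$ is comparable to $|\arg\zeta|$. Split the circle at $\omega_0=h^{1/(2-\theta)}\le\sqrt h$. The three integrals over the circle are then at most $C\theta^{-1}\omega_0$, $C\theta^{-2}$ and $C\theta^{-2}/\omega_0$. Near $\zeta=1$ all three functions are $O(|1-\zeta|^{-\theta})$, so Cauchy's formula applies on the unit circle. It bounds $|t_j|$, $j|t_j|$ and $k|q_k|$ by these integrals. ∎

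On the spectrum of $A$ we have $h^{-1/(2-\theta)}\le CJ$, by the choice of $\theta$. We can therefore choose $C_1$, and then $C_2$, so that

$$\|q_K(A)\|\le\frac\gamma2,\qquad1+\sum_{j=1}^K\|t_j(A)\|\le B,\qquad\|t_j(A)H_0^{-1/2}\|\le\frac{C\ell^2}{\sqrt\lambda}.\tag{3.5}$$

The next lemma covers the only step that uses resampling. Its proof combines the weighted averaging argument of [22] with the selection rule of [13].

**Lemma 2.** *Let $P=H_0+\lambda I$, and suppose that $\bar x=x_0-P^{-1}y$ satisfies $\|\bar x-x_0\|\le R$. With $\Lambda\kappa/J^2$ new samples, each evaluated twice, one can compute a point $x$ such that $\|x-\bar x\|\le\tau$ with probability at least $1-\delta/(3K)$.*

*Proof.* Write $\Psi=\Psi(\cdot;y)$ and $s=\tau/9$. Call $x$ *good* if $\|x-\bar x\|_P\le s$. The ball $\|x-\bar x\|_P\le9s$ lies in $\mathcal E$, and on it $P/2\preceq\nabla^2\Psi\preceq2P$. By (3.2), $\|\nabla\Psi(\bar x)\|_*\le R^2/\rho=s/8$. If $x$ is not good, convexity along the ray from $\bar x$ gives

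$$\Psi(x)-\Psi(\bar x)\ge(s/4-s/8)\|x-\bar x\|_P>s^2/8 .\tag{3.6}$$

In particular the minimizer $\tilde x$ of $\Psi$ is good, and $\|\tilde x-x_0\|\le2R$.

Since $\lambda\le L$, the vector (2.3) is the gradient of a convex $2L$-smooth function. By (3.2) and (3.3) its second moment at $\tilde x$ is at most $8LR^2$. Its second moment at any $x$ is therefore at most $8L(\Psi(x)-\Psi(\tilde x))+16LR^2$. A stochastic gradient step of length $\alpha\le1/(8L)$ thus satisfies

$$\mathbb E|x^+-\tilde x|^2\le(1-\alpha\lambda)|x-\tilde x|^2-\alpha(\Psi(x)-\Psi(\tilde x))+16\alpha^2LR^2 .$$

Take $m$ steps from $x_0$, and average iterates $0,\dots,m-1$ with weights proportional to $(1-\alpha\lambda)^{-i}$. Telescoping shows that the expected optimality gap of the average is at most

$$(1-\alpha\lambda)^m\frac{4R^2}{\mu\alpha}+16\alpha LR^2 .$$

This is at most $s^2/32$ for $\alpha=s^2/(1024LR^2)$ and $m=\lceil C\ell/(\alpha\lambda)\rceil\le\Lambda\kappa/J^2$. By (3.6) and Markov's inequality, the average is good with probability at least $3/4$.

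Generate $\lceil C\log(K/\delta)\rceil$ independent candidates in this way. For each pair of them, estimate

$$D(x,x')=\langle\nabla\Psi(x)-\nabla\Psi(x'),x-x'\rangle$$

by averaging $\lambda|x-x'|^2+\langle\nabla f(x;\xi)-\nabla f(x';\xi),x-x'\rangle$ over $\Lambda L/\lambda$ new samples. These terms lie between $\lambda|x-x'|^2$ and $2L|x-x'|^2$. By Chernoff's bound, with probability at least $1-\delta/(3K)$, more than half of the candidates are good and every estimate is correct to within a factor of two.

Return a candidate whose estimate is at most $16s^2$ against more than half of the candidates, itself included. Two good candidates have $D\le8s^2$, so one exists on the above event. The returned point $x$ then has $D(x,x')\le32s^2$ for some good $x'$. If $\|x-x'\|_P$ exceeded $8s$, integrating the Hessian along the first $8s$ of the segment from $x'$ would give $D(x,x')>32s^2$. Hence $\|x-\bar x\|\le9s$. ∎

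**Lemma 3.** *Let $\|v\|_*\le r$ and $b=\lceil\Lambda(\sigma^2/\Delta+\kappa/J)\rceil$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies $\|x_K-x_0-H_0^{-1}v\|\le\gamma r$.*

*Proof.* Let $\bar x_k=x_0-P^{-1}y_k$, and define

$$e_k=H_0^{1/2}(x_k-x_0)-H_0^{-1/2}v,\qquad w_k=H_0^{1/2}(x_k-\bar x_k).$$

Thus $|e_0|\le r$ and $w_0=0$. In the only-add version every $w_k$ is zero. Split each sample gradient as

$$\nabla f(x;\xi)=\nabla F(x)+\nabla f(x^*;\xi)+\big[\nabla f(x;\xi)-\nabla f(x^*;\xi)-\nabla F(x)\big].$$

This gives $H_0^{-1/2}g_k=e_k+a_k+H_0^{-1/2}m_k$. Here $m_k$ collects the bracketed terms, and $a_k$ collects the terms $\nabla f(x^*;\xi)$ and the linearization error in (3.2). By (2.1),

$$e_k=e_0+w_k-A\sum_{j<k}c_{k-j}\big(e_j+a_j+H_0^{-1/2}m_j\big).$$

Solving this recursion with generating functions, we obtain

$$e_k=q_k(A)e_0+w_k-\sum_{j<k}t_{k-j}(A)(w_j+a_j)-\sum_{j<k}t_{k-j}(A)H_0^{-1/2}m_j .\tag{3.7}$$

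For each iteration we use three events, each of probability at least $1-\delta/(3K)$.

(i) The contribution of the terms $\nabla f(x^*;\xi)$ to $a_k$ has norm at most $\tau/2$. This follows from A.3, since $b\ge\Lambda\sigma^2/\Delta$.

(ii) If $\|\bar x_k-x_0\|\le R$, then $|w_k|\le\tau$. This is Lemma 2, applied conditionally on the past.

(iii) The last sum in (3.7), restricted to those $j$ with $x_j\in\mathcal X$, has norm at most $\gamma r/4$. To see this, note that for $x\in\mathcal X$ a bracketed term has mean zero, norm at most $4L\sqrt{\Delta/\mu}$, and second moment at most $4L\Delta$ by (3.3). The restricted sum is thus a martingale over the individual samples. By (3.5), its increments are at most $C\ell^2\sqrt\Delta\,\kappa/(Jb)$, and its conditional second moments sum to at most $C\ell^6\Delta\,\kappa/(Jb)$. The claim follows since $b\ge\Lambda\kappa/J$.

Suppose that all these events occur. Assume inductively that $\|x_j-x_0\|\le R$ and $|w_j|\le\tau$ for $j<k$. Then $x_j\in\mathcal X$ and $|a_j|\le R^2/\rho+\tau/2\le\tau$. From (3.5) and (3.7),

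$$|e_k-w_k-q_k(A)e_0|\le2(B-1)\tau+\gamma r/4\le\gamma r/2-\tau .$$

Since $\|q_k(A)\|\le B$, we get $\|\bar x_k-x_0\|\le r+Br+\gamma r/2-\tau\le R-\tau$. By (ii), $|w_k|\le\tau$, and so $\|x_k-x_0\|\le R$. This completes the induction. At $k=K$ it gives $|e_K|\le\|q_K(A)\|\,r+\gamma r/2\le\gamma r$. ∎

**Theorem 4.** *Suppose that A.1–A.3 hold and $\epsilon\le\Delta/32$. For every $J\in[1,\sqrt{\kappa_F}]$, the resampling version of Algorithm 2 solves (1.1) with*

$$U\le C\,\frac{\sigma^2}\epsilon+\Lambda\Big(\kappa+J\,\frac{\sigma^2}\Delta\Big),\qquad S\le\Lambda\,\frac\kappa J .$$

*For $J=\sqrt{\kappa_F}$, the only-add version satisfies the same bound on $U$ with $S=0$. Here $\Lambda=C\log^C(\kappa\Delta/\epsilon)$, and $C$ depends only on $M$.*

*Proof.* Take $b_i=\lceil C(I-i)^2(\sigma^2/\Delta_i+\kappa)\rceil$, and suppose that $F(z_i)-F^*\le\Delta_i$. By A.3 and (3.3),

$$\mathbb E\|g-\nabla F(z_i)\|_*^2\le C(\sigma^2+\kappa\Delta_i)/b_i .$$

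Hence $\|g-\nabla F(z_i)\|_*\le\sqrt{\Delta_i}/(2M)$, except with probability $1/(16(I-i)^2)$. In that case (3.1) gives $\|g\|_*\le2M^3\sqrt{\Delta_i}$, so Lemma 3 applies. Except with a further probability $\delta$,

$$\|d_i-H_0^{-1}\nabla F(z_i)\|\le\sqrt{\Delta_i}/M .$$

For $0\le t\le M^{-2}$, as long as the segment stays in $\mathcal X$, we have

$$F(z_i-td_i)\le F(z_i)-\tfrac t2\|\nabla F(z_i)\|_*^2+\tfrac t2\|d_i-H_0^{-1}\nabla F(z_i)\|^2 .$$

The right side is below $F^*+2\Delta$, so the segment does stay in $\mathcal X$. Taking $t=M^{-2}$ and using (3.1),

$$F(z_{i+1})-F^*\le(1-M^{-4})\Delta_i+\tfrac12M^{-4}\Delta_i=\Delta_{i+1}.$$

The total failure probability is at most $\pi^2/96+1/8<1/4$.

Since $\Delta_i$ decreases geometrically, $\sum_ib_i\le C\sigma^2/\epsilon+\Lambda\kappa$. Each of the $I$ calls to Algorithm 1 uses $2Kb\le\Lambda(\kappa+J\sigma^2/\Delta)$ samples once. In the resampling version it also uses $K\Lambda\kappa/J^2\le\Lambda\kappa/J$ samples twice. ∎

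## 4 A Lower Bound for Every Resampling Schedule

We now prove (1.2). The hard problem is built on a square Gaussian matrix $X$. As in the lower bound of Braverman et al. [3] for exact gradients, solving it requires a vector on which $X$ is nearly singular. Our argument charges each evaluation its signal-to-noise ratio, and shows that the sum of these charges limits how small a singular value can be found.

The notation of this section is independent of that of Section 3, and all constants are absolute.

### 4.1 Two Matrix Estimates

The proof of the first lemma uses Carleman's resolvent inequality [9, Ch. XI], which we rederive.

**Lemma 5.** *If $T$ is strictly triangular, $\|T\|\le1$ and $\|T\|_F^2\le D$ with $D\ge1$, then $\|(I+T)^{-1}\|\le7D$.*

*Proof.* Let $|\zeta|=2$, and let $s_i$ be the singular values of $I-\zeta T$. Their product is one. Since $\operatorname{tr}T=0$,

$$\sum_i(s_i^2-1-\log s_i^2)=4\|T\|_F^2 .$$

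Every term is nonnegative, so $\|(I-\zeta T)^{-1}\|\le e^{(1+4D)/2}\le2^{4D}$. Cauchy's estimate gives $\|T^k\|\le2^{4D-k}$. Therefore

$$\|(I+T)^{-1}\|\le\sum_{k\ge0}\min\{1,2^{4D-k}\}\le4D+3\le 7D.\qquad∎$$

Let $X\in\mathbb R^{d\times d}$ have independent $N(0,1/d)$ entries, and let $R(\nu)=[(X^TX+\nu I)^{-1}]_{11}$. The next lemma is a quantitative case of the Marchenko–Pastur law.

**Lemma 6.** *For $0<\nu\le1$, with probability at least $1-C\nu^{-2}d^{-1/2}$,*

$$\tfrac12\nu^{-1/2}\le R(\nu)\le2\nu^{-1/2}.\tag{4.1}$$

*Proof.* Let $R_i$ be the diagonal entries of the resolvent and $\bar R$ their mean. Let $X_i$ be column $i$ of $X$, and let $Y$ be the matrix of the other columns. The Schur complement formula gives

$$1/R_i=\nu\big(1+X_i^T(YY^T+\nu I)^{-1}X_i\big).$$

Given $Y$, the quadratic form has mean within $1/(\nu d)$ of $\bar R$ and variance at most $2/(\nu^2d)$. Hence each $R_i$, and so also $\bar R$, is within $3\nu^{-2}d^{-1/2}$ of $1/(\nu(1+\bar R))$ in $L^1$.

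The function $t-1/(\nu(1+t))$ has derivative at least one on $t\ge0$. It vanishes at $t_\nu=(\sqrt{1+4/\nu}-1)/2$, and $0.6\le t_\nu\sqrt\nu\le1$. Thus $\mathbb E|R_1-t_\nu|\le9\nu^{-2}d^{-1/2}$, and Markov's inequality completes the proof. ∎

### 4.2 The Hard Problem

Fix $j$ with $320\le j\le\sqrt{\kappa_F}$. Rescaling $x$ changes none of $\kappa,\kappa_F,\sigma,\Delta,\epsilon$, so we are free to choose $\mu$. Set

$$\mu=100/j^2,\qquad m=\lceil dj^2/\kappa\rceil,\qquad p=m/d .$$

For $d\ge\kappa$ we have $j^2/\kappa\le p\le\min\{1,2j^2/\kappa\}$. Throughout, "large $d$" means larger than a fixed polynomial in $\kappa$, $U$ and $S$.

A sample is a matrix $G\in\mathbb R^{m\times d}$ with independent $N(0,1/m)$ entries, conditioned on $\|G\|\le3/\sqrt p$. The conditioning removes probability at most $e^{-d/2}$. For $v=(v_1,v')\in\mathbb R\times\mathbb R^{m-1}$ let

$$\psi(v)=a\,v_1+\varphi(v'),\qquad\varphi(v')=\rho^2\Big(\sqrt{1+|v'|^2/\rho^2}-1\Big).$$

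Here $a=c_1\sigma\sqrt p$ and $\rho=C_1\sqrt\Delta$, with $c_1$ small and $C_1$ large. The losses are

$$f(x;G)=\psi(GXx)+\tfrac\mu2|x|^2-\beta x_1,\qquad\beta^2=16\epsilon\sqrt\mu,\tag{4.2}$$

and the starting point is $0$. The matrix $X$ is common to all samples. Call it *regular* if $\|X\|\le3$ and (4.1) holds for $\nu=\mu$ and $\nu=1024\mu$. For large $d$ this has probability at least $0.99$.

**Lemma 7.** *Let $d$ be large, $X$ regular, $\epsilon\le\Delta/32$ and $512\epsilon\le a^2$. Then (4.2) satisfies A.1–A.3 with $M=2$. Moreover, $F(x)-F^*\le\epsilon$ implies $|Xx|<(320/j)|x|$.*

*Proof.* The law of $G$ is symmetric, so $F(x)=\Phi(Xx)+\frac\mu2|x|^2-\beta x_1$ with $\Phi(w)=\mathbb E\varphi((Gw)')$. We have $|\nabla\varphi|\le\rho$ and $0\preceq\nabla^2\varphi\preceq\nabla^2\varphi(0)=I$. The third derivative of $\varphi$ has norm at most $C/\rho$.

By rotational invariance, $\nabla^2\Phi(0)$ is a multiple of $I$, and for large $d$ the multiple lies in $[0.9,1]$. Also $\nabla^2\Phi\preceq I$ everywhere. Since $\mathbb E|Ge|^3\le C$ for unit vectors $e$, we can choose $C_1$ so that $\nabla^2\Phi$ is Lipschitz with constant $1/(100\sqrt\Delta)$.

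The gradients of the losses are $82/p$-Lipschitz, and $\nabla F$ is $10$-Lipschitz. These constants are at most $\kappa\mu$ and $\kappa_F\mu$, which proves A.1.

Let $W=X^TX+\mu I$. By (4.1), $8\epsilon\le\beta^2R(\mu)\le32\epsilon$. On the ball $\|x\|_W\le20\sqrt\Delta$ we have $W/2\preceq\nabla^2F\preceq W$, and so

$$F(x)\ge\tfrac14\|x\|_W^2-\beta x_1\ge\tfrac14\|x\|_W^2-\sqrt{32\epsilon}\,\|x\|_W .\tag{4.3}$$

The right side exceeds $2\Delta$ on the boundary of the ball, while $F(0)=0$. Thus the ball contains $\mathcal X$. It also follows that $F^*\ge-32\epsilon\ge-\Delta$ and $\|x^*\|_W^2\le512\epsilon$. Together with the Lipschitz bound on $\nabla^2\Phi$, this proves A.2.

Put $w^*=Xx^*$, so that $|w^*|\le a$. Then $\nabla f(x^*;G)=X^T(Z-\mathbb EZ)$ with $Z=G^T\nabla\psi(Gw^*)$. We have $|Z|\le3p^{-1/2}(a+|Gw^*|)$ and $|\mathbb EZ|\le a$. Since $H\succeq X^TX/2$,

$$\|\nabla f(x^*;G)\|_{H^{-1}}\le6c_1\sigma(1+|Ge|)$$

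for a fixed unit vector $e$. Before conditioning, $m|Ge|^2$ has the $\chi^2_m$ distribution. Hence A.3 holds when $c_1$ is small.

Finally, $\nabla^2F\preceq W$ gives $F^*\le-\beta^2R(\mu)/2\le-4\epsilon$. Let $\nu=1024\mu=(320/j)^2$. If $x\in\mathcal X$ and $|Xx|^2\ge\nu|x|^2$, then (4.3) and (4.1) give

$$F(x)\ge\tfrac18x^T(X^TX+\nu I)x-\beta x_1\ge-2\beta^2R(\nu)\ge-2\epsilon .$$

Such a point has excess risk at least $2\epsilon$, as does every point outside $\mathcal X$. ∎

### 4.3 The Value of a Re-evaluation

The next lemma is the main step. It charges $O(\Delta/\sigma^2)$ for a new sample and $O(p)$ for a re-evaluation, however often that sample has been used before.

**Lemma 8.** *There is an absolute constant $C_2\ge1$ with the following property. Let*

$$D=C_2\big(1+U\Delta/\sigma^2+pS\big),$$

*and suppose that $D\le\kappa$ and $d$ is large. Then the output of any $(U,S)$-method on (4.2) satisfies $|X\hat x|\ge|\hat x|/(10D)$ with probability at least $0.9$. The probability is over $X$, the samples and the method's own randomness. This remains true if evaluations also return function values.*

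*Proof.* We drop the conditioning on $\|G\|$, which changes probabilities by at most $Ue^{-d/2}$. Put $N=U+S+1$.

*Revealing the matrices.* For $X$ and for each sample $G$ we maintain a right subspace, on which the matrix is known, and a left subspace, on which its transpose is known. All are initially zero. To *add* a vector to a subspace means to normalize its component orthogonal to the subspace, if that is nonzero, and to reveal the corresponding product. We carry out an evaluation of sample $G$ at $x$ as follows.

1. Add $x$ to the right space of $X$.
2. Add $Xx$ to the right space of $G$.
3. Add $v=\nabla\psi(GXx)$ to the left space of $G$. If it is already there, stop. Otherwise let $\hat v$ be the new unit vector, and put $y=\sqrt p\,G^T\hat v$.
4. Add $y$ to the left space of $X$, and let $z$ be the new unit vector.
5. Add $X^Tz$ to the right space of $X$.

After these steps $G^Tv$ lies in the left space of $X$. The revealed products therefore determine both $f(x;G)$ and its gradient. At the end we add $\hat x$ to the right space of $X$.

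We use the standard conditioning property of Gaussian matrices [1]. Given adaptively revealed products, the block of the matrix between the orthogonal complements of the two subspaces still has its original Gaussian law. Consequently, each new product is the sum of two terms:

* its projection on the opposite subspace, which is already determined;
* the projection of a fresh Gaussian vector $g$ on the complement of that subspace.

Here $g\sim N(0,I/m)$ in step 2. For the products with $X$, and for $y$ in step 3, $g\sim N(0,I/d)$.

Call the span of all earlier vectors of the same length the *past span*. It includes the earlier $g$'s and the first coordinate vector, and has dimension $O(N)$. Let $\eta=c/(N\kappa)$ with $c$ small. There are $O(N)$ fresh vectors. By the inequalities of Markov and Chebyshev, except with probability $CN^2/(m\eta^2)$, each has norm within $\eta$ of one and projection of norm at most $\eta$ on its past span. For large $d$ the exceptional probability is below $0.05$. We work on the complementary event.

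*The size of the signal.* In step 3, let $s$ be the projection of $y$ on the right space of $G$. Let $w_1,w_2,\dots$ be the orthonormal basis of that space, with fresh vectors $g_1,g_2,\dots$. The vector $\hat v$ is orthogonal to all earlier left vectors of $G$, so $\langle Gw_i,\hat v\rangle=\langle g_i,\hat v\rangle$. The $g_i$ are nearly orthonormal, and hence

$$|s|^2=p\sum_i\langle g_i,\hat v\rangle^2\le2p .$$

At the first evaluation of a sample there is at most one term. Since $v=(a,\nabla\varphi)$ and $|\nabla\varphi|\le\rho$, it satisfies $|\langle g_1,\hat v\rangle|\le\eta+2\rho/a$. As $p\rho^2/a^2=C\Delta/\sigma^2$, summing over all evaluations gives

$$\sum|s|^2\le C\big(1+U\Delta/\sigma^2+pS\big).\tag{4.4}$$

The projection of $y$ on its past span has norm at most $|s|+\eta$, and the remaining component has norm at least $1-2\eta$. The left space of $X$ lies in this past span. It follows that the projection of $z$ on the same span has norm at most $2(|s|+\eta)$.

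*A triangular factor.* Let $Q$ have as columns the right unit vectors $q$ of $X$, in order of creation. Let $\gamma_q$ be the component of $Xq$ orthogonal to the left space at the time $q$ is added. Let $\Gamma$ be the matrix with columns $\gamma_q$. Then $\|\Gamma^T\Gamma-I\|\le CN\eta$.

Step 5 places $X^Tz$ in the right space as soon as $z$ is created. So if $q$ is created in step 1 or at the end, then $Xq=\gamma_q$. If $q$ is created in step 5 from $z$, then

$$Xq=\gamma_q+\langle X^Tz,q\rangle z,\qquad|\langle X^Tz,q\rangle|\le1+\eta .$$

Thus $XQ=\Gamma+Y$, where the columns of $Y$ are orthogonal and $\|Y\|\le1+\eta$.

Each $\gamma_q$ is orthogonal to every left vector created before $q$. Therefore $\Gamma^TY$ is strictly upper triangular. Its operator norm is at most $1+CN\eta$. The column belonging to $z$ involves only vectors $\gamma_q$ in the past span of $y$, so it has norm at most $3(|s|+\eta)$. By (4.4), $\|\Gamma^TY\|_F^2\le D$ for a suitable $C_2$.

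It follows that $\Gamma^TXQ$ is within $CN\eta$, in operator norm, of a matrix $I+T$ with $T$ as in Lemma 5. The smallest singular value of $XQ$ is therefore at least

$$\frac{1/(7D)-CN\eta}{\|\Gamma\|}\ge\frac1{10D}.$$

Since $\hat x$ lies in the range of $Q$, the lemma follows. ∎

**Theorem 9.** *Let $1\le\kappa_F\le\kappa$, $\sigma>0$ and $0<\epsilon\le\Delta/32$. If a $(U,S)$-method solves every problem that satisfies A.1–A.3 with $M=2$, then*

$$U\ge c\left(\frac{\sigma^2}\epsilon+\kappa+\frac{\sigma^2}\Delta\min\Big\{\sqrt{\kappa_F},\frac\kappa S\Big\}\right),$$

*where $c>0$ is absolute. The bound holds even if evaluations return function values, and it uses only problems of dimension polynomial in $\kappa$, $U$ and $S$.*

*Proof.* It suffices to prove each term separately. The first two are classical one-dimensional arguments with $x_0=0$. In both, no output is $\epsilon$-accurate for both signs of $x^*$.

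For the first term, take $f(x;\xi)=\mu x^2/2-\xi x$, with $\xi\sim N(\mu x^*,\mu\sigma^2/4)$ and $x^*=\pm2\sqrt{\epsilon/\mu}$. The two sample laws have Kullback–Leibler divergence $32\epsilon/\sigma^2$. Pinsker's inequality gives $U\ge\sigma^2/(64\epsilon)$.

For the second, take $f(x;\xi)=\xi L(x-x^*)^2/2$, with $\xi\sim\mathrm{Bernoulli}(1/\kappa)$ and $x^*=\pm\sqrt{2\Delta/\mu}$. If $U\le\kappa/4$, all sampled losses vanish with probability at least $3/4$. The method then fails with probability at least $3/8$ for one of the signs.

For the third, let $J=\min\{\sqrt{\kappa_F},\kappa/S\}$, $c_0=1/(12800\,C_2)$ and $j=c_0J$. If $j<1/c_0$, then $J$ is bounded and the first term suffices. Otherwise consider the problem (4.2). If $512\epsilon>a^2$, then

$$J\sigma^2/\Delta\le J\sigma^2/\epsilon\le CJ/p\le C\kappa,$$

and the second term suffices.

In the remaining case, suppose that $U\le c_0j\,\sigma^2/\Delta$. Since $pS\le2j^2/J=2c_0j$, the quantity in Lemma 8 satisfies

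$$D\le4C_2c_0j=j/3200 .$$

With probability at least $0.89$, the matrix $X$ is regular and $|X\hat x|\ge(320/j)|\hat x|$. Hence there is a regular $X$ for which this inequality has conditional probability at least $0.89$. By Lemma 7, that $X$ defines an admissible problem which the method does not solve. Thus $U>c_0^2J\sigma^2/\Delta$. ∎

## 5 Choosing the Amount of Resampling

The two theorems together give the trade-off.

**Corollary 10.** *Consider the problems of all dimensions that satisfy A.1–A.3 with a fixed $M\ge2$, and let $\epsilon\le\Delta/32$. For $S\ge0$, let $U(S)$ be the expression in parentheses in (1.2). Every method that solves these problems with $S$ re-evaluations needs $c\,U(S)$ new samples. Some method solves them with $\Lambda U(S)$ new samples and $\Lambda S$ re-evaluations, with $\Lambda$ as in Theorem 4.*

*Proof.* The first claim is Theorem 9. For the second, use the only-add version in Theorem 4 if $\kappa/S\ge\sqrt{\kappa_F}$. Otherwise use the resampling version with $J=\max\{1,\kappa/S\}$. ∎

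Table 1 shows the case $\kappa_F=\kappa$, $\epsilon=\Delta/32$ and $n=\sigma^2/\Delta\ge\kappa$, in which resampling matters most.

| Re-evaluations $S$ | New samples $U$ |
|---|---|
| $0\le S\le\sqrt\kappa$ | $n\sqrt\kappa$ |
| $\sqrt\kappa\le S\le\kappa$ | $n\kappa/S$ |
| $S\ge\kappa$ | $n$ |

*Table 1: Worst-case sample requirements, up to logarithmic factors.*

**Remark 11.** In the setting of Table 1, every only-add schedule needs about $\sqrt\kappa$ times the optimal number of gradient evaluations. This includes the stochastic gradient method and dynamic sampling, with any form of momentum or averaging. On the other hand, a schedule with $s_k=u_k$, such as the one analyzed in [5], resamples more than is necessary when $n\gg\kappa$. A total of $\Lambda\kappa$ re-evaluations suffices, however large the noise.

## 6 Final Remarks

Under Assumptions A.1–A.3 we have determined, up to logarithmic factors, the worst-case rate at which resampled gradients can be exchanged for new ones. The lower bound allows a method to keep every sample and return to it at will. The upper bound discards each sample after at most two evaluations. For this class, therefore, long-term storage of samples improves the trade-off by at most logarithmic factors.

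Algorithm 2 serves to establish the complexity. Its logarithmic factors are large, it needs the problem constants, and we have not tested it numerically. The lower bound uses problems of high dimension, and better trade-offs may be possible in low dimension or for losses with special structure.

Theorem 9 also applies to the larger class in which no Hessian stability is assumed, but our proof of Theorem 4 does not. We leave open the trade-off for that class, and the trade-off for nonconvex losses with a strongly convex mean.
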